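# A Sharp Threshold for Fitting Training Data with Hierarchical Feature Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hierarchical feature hashing stores the weights of each level of a class taxonomy in one table of $m$ buckets. We ask how large $m$ must be for a classifier trained in the hashed space to fit $n$ linearly independent inputs with arbitrary labels, as an unhashed classifier always can. For a complete $b$-ary taxonomy of any depth, we prove a sharp threshold at $m=b(b-1)n$. Above it, every such training set is fitted with $O(1)$ expected errors, and exactly with probability bounded away from zero. Below it, there is an explicit sparse training set on which, with high probability, every weight vector makes $\Omega(n)$ errors. Flat hashing of $k$ classes therefore needs $k(k-1)n$ buckets, while a binary taxonomy needs $2n\log_2k$ in total. When the branching varies from level to level, we determine the threshold within an absolute constant factor.*

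## 1. Introduction

A linear classifier with $k$ classes and $d$ features has $kd$ weights. Zhao and Xing [18] compress it by giving every node of a class taxonomy its own hash function and letting the nodes on each level share a table of $m$ weights. They bound the number of features lost to collision, and their bound is informative when $m$ exceeds $d$. They also remark that training in the hashed space may compensate for collisions.

We ask how much training can compensate. Their high-dimensional experiments use 170,016 features and at most 38,013 training images. In such a regime the inputs are typically linearly independent, so an unhashed classifier can fit any labels. *How many buckets preserve this ability, and how does the answer depend on the taxonomy?*

Counting constraints suggests $b-1$ buckets per example when each node has $b$ children. The birthday paradox suggests a table quadratic in the number of examples. The correct answer is $b(b-1)$ buckets per example, whatever the dimension, sparsity or conditioning of the inputs. This is the point at which the collisions of one-hot inputs form a giant component.

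**Notations.** A taxonomy $\mathcal T$ is a rooted tree with at least two leaves, all at depth $T$. The leaves are the classes. The set of nodes at depth $t$ is $\mathcal Y_t$, with the root at depth $0$. Node $u$ has $b_u$ children, and $y^t$ is the ancestor of leaf $y$ at depth $t$. A tree has *type* $(b_1,\dots,b_T)$ if every node at depth $t-1$ has $b_t\ge2$ children. Unit vectors are written $\mathbf e_j$, and $[m]=\{1,\dots,m\}$. The taxonomy is fixed in all asymptotic statements.

### 1.1. Previous Work

We know of no earlier study of this question. Three lines of research are close to it.

**Hashing:** Feature hashing was analyzed in [14, 17], and its ability to preserve norms is understood up to constants [9]. Margin preservation, including the multiclass case with one shared weight vector, is known for dense projections [15]. These results project a classifier that already exists. They can give much smaller dimensions than ours when the margin is large, but give no bound uniform over linearly independent inputs.

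**Sparse embeddings:** One signed hash function needs $\Omega(n^2)$ buckets to preserve the rank of $n$ inputs [12]. Linear dimension is achieved with $O(\log n)$ hashes per feature for subspace embeddings [10], and with $O(\sqrt{\log n})$ for a constant lower bound on the least singular value [2]. A constant number does not suffice for the latter [11]. Rank alone can be preserved with two nonzeros per column if their values are drawn from a large field [5]. We keep one signed hash per node, obtain linear dimension, and identify the exact constant for classification.

**Storage capacity:** Cover [6] determined the capacity of a binary linear classifier. Sharp multiclass thresholds are known for linear memories with Gaussian data [1]. Our data are worst-case, and only the hash functions are random.

Our proofs use the Lorentzian inequality of Brändén and Huh [4], Lindeberg's replacement method, and the combination of bounded differences with sprinkling found in [3]. The giant-component threshold for hypergraphs is due to [13]. Solving for table entries along an acyclic hash graph goes back to perfect hashing [7].

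### 1.2. Summary of Contributions

(1). We prove that one-hot inputs are exactly the worst case for the rank of differences between hashed vectors. (2). We deduce a fitting guarantee for every taxonomy and every linearly independent training set. (3). We prove a converse that is sharp whenever the widest branching occurs at the leaves, and tight within a factor of 24 for trees of any type.

## 2. The Fitting Threshold

Each non-root node $u$ has hash functions $h^u:\mathbb N\to[m]$ and $\xi^u:\mathbb N\to\{\pm1\}$. All their values are independent and uniform. For $\mathbf w=(\mathbf w_1,\dots,\mathbf w_T)$ with $\mathbf w_t\in\mathbb R^m$, define

$$\Phi(\mathbf x,u)=\sum_jx_j\,\xi^u(j)\,\mathbf e_{h^u(j)},\qquad f_{\mathbf w}(\mathbf x,y)=\sum_{t=1}^T\mathbf w_t^\top\Phi(\mathbf x,y^t).\tag{1}$$

This is the score of [18] without its normalization and root block, neither of which affects a prediction. The case $T=1$ is flat hashing.

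**Definition 1.** A vector $\mathbf w$ *fits* $(\mathbf x,y)$ if $f_{\mathbf w}(\mathbf x,y)>f_{\mathbf w}(\mathbf x,r)$ for every leaf $r\ne y$. For a training set $\mathcal S$, let $\mathrm{err}(\mathcal S)$ be the minimum over $\mathbf w$ of the number of examples not fitted. The *fitting threshold* $c(\mathcal T)$ is the infimum of all $c>0$ such that, with $m=\lceil cn\rceil$,

$$\sup_{\mathcal S}\mathbb E\,\mathrm{err}(\mathcal S)=o(n).$$

The supremum is over all sets of $n$ linearly independent inputs, in any dimension and with any labels.

Thus the data are fixed before the hash functions are drawn, and the weights are chosen afterwards.

**Theorem 1.** Let $b=\max_ub_u$.

(a) If some node has $b$ leaves as children, then $c(\mathcal T)=b(b-1)$.

(b) If $\mathcal T$ has type $(b_1,\dots,b_T)$, then

$$\frac{\kappa}{16}\le c(\mathcal T)\le\frac{3\kappa}2,\qquad\text{where }\ \kappa=\max_{1\le t\le T}\ \min_{t\le s\le T}\ b_t\cdots b_{s-1}\,b_s^2.\tag{2}$$

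For $s=t$, the product is $b_t^2$.

(c) If every internal node has at least two children, then $b/8\le c(\mathcal T)\le b(b-1)$.

The maximum in (2) selects the hardest level. The minimum appears because a level can use deeper tables to resolve its own collisions.

## 3. Analysis

We bound the rank lost to collision, turn that bound into a classifier, and then prove the converse. Theorem 1 is deduced at the end of the section.

### 3.1. Rank Loss due to Collision

**Definition 2.** Let $C_1,\dots,C_q$ be disjoint nonempty sets of non-root nodes, and let $V_1,\dots,V_q$ be subspaces of $\mathbb R^d$. Their *rank loss* is

$$\Delta=\sum_i(|C_i|-1)\dim V_i-\dim\operatorname{span}\{\Phi(\mathbf x,u)-\Phi(\mathbf x,v):i\in[q],\ \mathbf x\in V_i,\ u,v\in C_i\}.$$

Their *load* is $\sum_i|C_i|(|C_i|-1)\dim V_i$.

**Theorem 2.** Let $\Delta_0$ be the rank loss when each $V_i$ is replaced by a coordinate subspace of the same dimension. Then

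$$\mathbb E\Delta\le\mathbb E\Delta_0,\qquad\mathbb P(\Delta=0)\ge\mathbb P(\Delta_0=0).\tag{3}$$

If the load is at most $\lambda m$ for a fixed $\lambda\in(0,1)$, then

$$\mathbb E\Delta\le\frac12\ln\frac1{1-\lambda},\qquad\mathbb P(\Delta=0)\ge\sqrt{1-\lambda}-o(1),\tag{4}$$

where the $o(1)$ term tends to zero as $m\to\infty$, uniformly in the subspaces.

**Proof.** We need two lemmas. The first is the Alexandrov–Fenchel inequality for basis generating polynomials [4, Theorem 3.10 and Proposition 4.5].

**Lemma 1.** Consider a matroid of rank $g\ge2$ on a finite set $\Omega$. For $\nu_1,\dots,\nu_g\in\mathbb R_{\ge0}^\Omega$, let $F(\nu_1,\dots,\nu_g)$ be the sum of $\prod_a\nu_a(p_a)$ over all ordered bases $(p_1,\dots,p_g)$. Then

$$F(\nu_1,\nu_2,\nu_3,\dots,\nu_g)^2\ge F(\nu_1,\nu_1,\nu_3,\dots,\nu_g)\,F(\nu_2,\nu_2,\nu_3,\dots,\nu_g).$$

**Lemma 2.** Let $p_1,\dots,p_g$ be i.i.d. finitely supported points in a real vector space, and let $z_1,\dots,z_g$ be fixed vectors. Replacing each $p_a$ by $p_a+z_a$ decreases neither the expected dimension of the affine hull nor the probability of affine independence.

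*Proof of Lemma 2.* Assume $g\ge2$. Suppose a symmetric function $R:[g]^g\to\mathbb R$ satisfies

$$2R(a,a',\cdot)\ge R(a,a,\cdot)+R(a',a',\cdot).\tag{5}$$

If $(a,a',\cdot)$ minimizes $R$, then so does $(a,a,\cdot)$. Repeating this replacement shows that $R$ is minimized at a constant tuple.

Let $\mu_a$ be the law of $p_a+z_a$, and let $\Omega$ be the union of their supports. First take $R(a_1,\dots,a_g)$ to be the expected affine dimension of independent points with laws $\mu_{a_1},\dots,\mu_{a_g}$. Condition on the affine hull $A$ of the last $g-2$ points, with $\dim\emptyset=-1$. Partition $\Omega\setminus A$ into classes $E$ according to $\operatorname{aff}(A\cup\{p\})$. Then

$$\dim\operatorname{aff}(A\cup\{p,p'\})=\dim A+\mathbf 1_{p\notin A}+\mathbf 1_{p'\notin A}-\sum_E\mathbf 1_{p\in E}\mathbf 1_{p'\in E}.$$

The left side of (5) therefore exceeds the right side by $\mathbb E\sum_E(\mu_a(E)-\mu_{a'}(E))^2\ge0$. Hence $R(1,\dots,g)\ge\min_aR(a,\dots,a)$. A common translation preserves affine dimension, which proves the first claim.

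For the second claim, we may assume that $\Omega$ contains $g$ affinely independent points, since otherwise both probabilities vanish. Such $g$-sets are the bases of a matroid. For $\delta>0$, set

$$R(a_1,\dots,a_g)=\ln F(\mu_{a_1}+\delta\mathbf 1,\dots,\mu_{a_g}+\delta\mathbf 1).$$

This is finite, and it satisfies (5) by Lemma 1. Letting $\delta\to0$ gives $F(\mu_1,\dots,\mu_g)\ge\min_aF(\mu_a,\dots,\mu_a)$. The two sides are the probabilities being compared. $\square$

*Reduction to one-hot inputs.* By Gaussian elimination, $V_i$ has a basis $\{\mathbf v_{ij}:j\in J_i\}$ such that $\mathbf v_{ij}-\mathbf e_j$ vanishes on the coordinate set $J_i$. Condition on the hash values of all pairs $(u,j)$ with $u\in C_i$ and $j\notin J_i$. Then

$$\Phi(\mathbf v_{ij},u)=\xi^u(j)\mathbf e_{h^u(j)}+\mathbf z_{ju}\qquad(u\in C_i,\ j\in J_i),$$

where the shifts $\mathbf z_{ju}$ are fixed. Call the points with a given $(i,j)$ a *group*. Because the sets $C_i$ are disjoint, all the unshifted points are i.i.d.

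Condition on all groups but one, and let $U$ be the span of their within-group differences. The dimension in Definition 2 is $\dim U$ plus the affine dimension of the remaining group in $\mathbb R^m/U$. By Lemma 2, removing that group's shifts cannot decrease $\mathbb E\Delta$ or increase $\mathbb P(\Delta=0)$. Doing this for each group in turn proves (3).

*One-hot inputs.* Form a bipartite multigraph in which each unshifted point is an edge from its group to its bucket. Then $\Delta_0$ is the dimension of the space of edge weightings with sum zero at every group and signed sum zero at every bucket. A nonzero weighting of this kind cannot be supported on a forest. So $\Delta_0$ is at most the number of edges outside a spanning forest, and hence at most the number of cycles.

A potential cycle of length $2\ell$ consists of $\ell$ distinct groups in cyclic order, each with an entry edge and a different exit edge. Up to rotation and reversal, there are at most $(\lambda m)^\ell/(2\ell)$ potential cycles of this length. Each occurs with probability $m^{-\ell}$. Summing over $\ell\ge1$ gives the first bound in (4).

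For the second, fix $\theta>1$ with $\theta\lambda<1$, and give a potential cycle $P$ of length $2\ell$ the weight $x_P=(\theta/m)^\ell$. An edge belongs to at most $\max_i|C_i|\,(\lambda m)^{\ell-1}$ potential cycles of this length. The total weight through an edge is therefore $O(1/m)$. Writing $P'\sim P$ when the two share an edge, we have for large $m$

$$x_P\prod_{P'\sim P}(1-x_{P'})\ge(\theta/m)^\ell\,(1-O(1/m))^{2\ell}\ge m^{-\ell}.$$

By the Lovász local lemma [8, 16], no cycle occurs with probability at least $\prod_P(1-x_P)\ge\sqrt{1-\theta\lambda}-o(1)$. Let $\theta\downarrow1$. $\square$

### 3.2. Fitting above the Threshold

For $s>t$, define

$$L_{t,t}=\max_{u\in\mathcal Y_{t-1}}b_u(b_u-1),\qquad L_{t,s}=\max_{u\in\mathcal Y_{t-1}}\ \sum_{v\in\mathcal Y_{s-1}\text{ below }u}b_v(b_v+1),$$

and let $L=\max_t\min_{s\ge t}L_{t,s}$.

**Theorem 3.** Fix $\lambda\in(0,1)$ and suppose $nL\le\lambda m$. Every training set $\mathcal S$ of $n$ linearly independent inputs satisfies

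$$\mathbb E\,\mathrm{err}(\mathcal S)\le\frac T2\ln\frac1{1-\lambda},\qquad\mathbb P(\mathrm{err}(\mathcal S)=0)\ge(1-\lambda)^{T/2}-o(1).$$

**Proof.** Starting at $t=1$, partition the depths greedily into intervals $[t,s]$ with $L_{t,s}\le L$. For each interval we construct $\mathbf w^{(t)}$, supported on its tables, such that every retained example satisfies

$$f_{\mathbf w^{(t)}}(\mathbf x_i,y_i)-f_{\mathbf w^{(t)}}(\mathbf x_i,r)=1\quad\text{whenever }r^{t-1}=y_i^{t-1}\text{ and }r^s\ne y_i^s.\tag{6}$$

For $u\in\mathcal Y_{t-1}$, let $V_u$ be the span of the inputs with labels below $u$. The dimensions of these spaces sum to $n$.

*Case $s=t$.* Apply Theorem 2 with the children of each $u$ paired with $V_u$. The load is at most $nL_{t,t}$. The family

$$\Phi(\mathbf x_i,y_i^t)-\Phi(\mathbf x_i,v),\qquad v\ne y_i^t\text{ a sibling of }y_i^t,$$

becomes linearly independent after deleting $\Delta$ vectors. Discard the examples to which these belong. Choose $\mathbf w^{(t)}_t$ to have inner product $1$ with every remaining vector.

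*Case $s>t$.* For each $v\in\mathcal Y_{s-1}$ below $u$, pair the set consisting of $v$ and its children with $V_u$. The load is at most $nL_{t,s}$. Apply Theorem 2 with $-\xi^v$ in place of $\xi^v$ for all $v\in\mathcal Y_{s-1}$, which leaves the distribution unchanged. The family

$$\Phi(\mathbf x_i,v)+\Phi(\mathbf x_i,v'),\qquad v\in\mathcal Y_{s-1}\text{ below }y_i^{t-1},\quad v'\text{ a child of }v,$$

becomes independent after deleting $\Delta$ vectors. Again discard their examples. Choose a vector whose inner product with each remaining member is $1$ if $v'=y_i^s$ and $0$ otherwise. Put this vector in both tables $s-1$ and $s$, and put zero in the others. This gives (6).

Now let $\mathbf w=\sum_t\tau^t\mathbf w^{(t)}$, summed over the intervals. Take a retained example and a leaf $r\ne y_i$, and let $[t,s]$ contain the first depth at which their paths differ. Earlier intervals contribute zero to the score gap. This interval contributes $\tau^t$, and later ones contribute $O(\tau^{t+1})$. So $\mathbf w$ fits every retained example when $\tau>0$ is small enough.

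Thus $\mathrm{err}(\mathcal S)$ is at most a sum of at most $T$ rank losses. These are independent, because they involve disjoint levels. Both claims follow from (4). $\square$

The construction does not need exponentially small margins on polynomially bounded integer data. Suppose the inputs have integer entries and $2\|\mathbf x_i\|_1\le B=n^{O(1)}$. Fix $\varepsilon>0$ and set $\eta=B^{-TL/\varepsilon}$. In each independent family above, repeatedly delete any vector within distance $\eta$ of the span of the others, and discard its example.

The volume spanned by the family starts at $1$ or more by integrality, and never exceeds $B^{nL}$. Each deletion multiplies it by at least $1/\eta$, so there are at most $\varepsilon n/T$ deletions. The remaining dual basis has norms at most $1/\eta$. We may therefore take $\|\mathbf w^{(t)}\|_2$ and $1/\tau$ to be $n^{O(1)}$. At the cost of $\varepsilon n$ further examples, every score gap is at least $n^{-O(1)}\|\mathbf w\|_2\|\mathbf x_i\|_2$.

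### 3.3. Failure below the Threshold

Rank loss alone does not imply errors, because classification asks only for inequalities. We construct data whose inequalities force near-equalities.

**Theorem 4.** Suppose $\mathcal T$ contains a rooted subtree of type $(b_1,\dots,b_H)$ whose leaves are leaves of $\mathcal T$. Let $m=\lceil cn\rceil$ for a fixed $c>0$ satisfying either

(i) $H=1$ and $c<b_1(b_1-1)$, or

(ii) $c<\frac1{16}\min_sb_1\cdots b_{s-1}b_s^2$.

Then there is $\gamma>0$ such that, for all large $n$, some training set $\mathcal S$ of $n$ linearly independent inputs in $\mathbb R^n$ satisfies

$$\mathbb P(\mathrm{err}(\mathcal S)\ge\gamma n)\ge1-e^{-\gamma n}.$$

Each input has $O(1)$ nonzero entries, all positive integers of size $n^{O(1)}$.

**Proof.** We use only labels and competitors in the subtree. Scores from its root and above cancel, so we may assume that it is the whole taxonomy. Let it have $k$ leaves and $\nu$ non-root nodes.

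A component of a multigraph with signed edges is *unbalanced* if it contains a cycle with sign product $-1$. Otherwise it is *balanced*. A balanced component has exactly two vertex labelings by $\pm1$ in which each edge sign is the product of its endpoint labels.

For a set $J$ of features, we define *pinned* pairs and *frozen* buckets from the bottom up. Every pair $(j,v)$ with $j\in J$ and $v$ a leaf is pinned. For $s=H,\dots,1$, build a bipartite multigraph $\mathcal G_s$ as follows.

- Its vertices are the buckets of table $s$ and the *hubs* $(j,u)\in J\times\mathcal Y_{s-1}$.
- Each pinned pair $(j,v)$ at depth $s$ gives an edge of sign $\xi^v(j)$ from $(j,\operatorname{parent}(v))$ to $h^v(j)$.
- Buckets in unbalanced components are frozen, and hubs in unbalanced components are pinned.

A feature $l$ is *dead for $J$* if its bucket $h^v(l)$ is frozen for every non-root node $v$. Being pinned, frozen or dead is preserved when $J$ grows. Set $K=(2m+1)^H$.

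**Lemma 3.** Suppose $|f_{\mathbf w}(\mathbf e_j,r)-f_{\mathbf w}(\mathbf e_j,r')|\le\Gamma$ for all $j\in J$ and all leaves $r,r'$. Then every feature $l$ dead for $J$ satisfies $|f_{\mathbf w}(\mathbf e_l,r)-f_{\mathbf w}(\mathbf e_l,r')|\le(K-1)\Gamma$ for all leaves $r,r'$.

*Proof of Lemma 3.* Let $K_s=(2m+1)^{H-s}$. We prove by downward induction that each pinned pair $(j,v)$ at depth $s$ has a leaf $r$ with $r^s=v$ such that depths greater than $s$ contribute at most $(K_s-1)\Gamma/2$ in absolute value to $f_{\mathbf w}(\mathbf e_j,r)$. This is trivial for $s=H$.

Given two pinned siblings $(j,v)$ and $(j,v')$ at depth $s$, comparing their leaves yields

$$|\xi^v(j)\,w_s(h^v(j))-\xi^{v'}(j)\,w_s(h^{v'}(j))|\le K_s\Gamma.\tag{7}$$

From a frozen bucket $i$, follow a shortest path to a negative cycle, traverse the cycle, and return. This closed walk has sign product $-1$ and at most $2m$ bucket-to-bucket steps. Chaining (7) along it gives $2|w_s(i)|\le2mK_s\Gamma$.

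Every pinned hub has an edge to a frozen bucket, and $(K_s-1)/2+mK_s=(K_{s-1}-1)/2$. This completes the induction. Finally, every score of a dead feature has absolute value at most $\sum_smK_s\Gamma=(K-1)\Gamma/2$. $\square$

The next two lemmas show that a constant fraction of every table freezes.

**Lemma 4.** Fix $b\ge2$, $\theta\in(0,1]$, $\alpha>0$, $\mu\in(0,\alpha b\theta)$ and $\rho\in(0,1)$ with

$$\rho\le1-\exp\big(-\mu[1-(1-\theta\rho)^{b-1}]\big).\tag{8}$$

Take $m$ buckets and $M=(\alpha+o(1))m$ hubs, each with $b$ slots. Independently, each slot becomes with probability $\theta$ an edge to a uniform bucket with a uniform sign. For every $\delta>0$, with probability $1-e^{-\Omega(m)}$ the unbalanced components contain at least $(\rho-\delta)m$ buckets and $(1-(1-\theta\rho)^b-\delta)M$ hubs.

*Proof of Lemma 4.* Choose $\tau\in(0,\delta/2)$ so small that $2^{m+bM}\tau^{\delta M/4}=e^{-\Omega(m)}$. By a union bound, except with this probability no set of at most $\tau m$ buckets receives $\delta M/4$ edges.

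Set aside a fraction $\delta'\in(0,\delta/4)$ of the hubs, small enough that $\mu'=(1-\delta')\alpha b\theta\ge\mu$. In the remaining graph, exploration from a bucket converges locally to a branching process. Each bucket has $\mathrm{Poisson}(\mu')$ new hubs, and each hub has $\mathrm{Bin}(b-1,\theta)$ new buckets. The survival probability is the largest fixed point of the right side of (8), with $\mu'$ in place of $\mu$. It is therefore at least $\rho$. Starting from a hub, it is at least $1-(1-\theta\rho)^b$.

Call a component of the remaining graph *large* if it has at least $Z$ vertices, for a constant $Z\ge2$. Up to $o(1)$, the two survival probabilities bound from below the expected fractions of buckets and remaining hubs in large components. Resampling one hub changes either count by at most $bZ+1$. By the bounded differences inequality, with probability $1-e^{-\Omega(m)}$ neither fraction falls more than $\delta/4$ below its bound.

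Now add the reserved hubs. Label each balanced component of the final graph consistently by $\pm1$, and label all other vertices $0$. Let $\chi$ be the restriction of this labeling to the buckets of the large components. It belongs to a list of at most $3^{(m+M)/Z}$ functions, determined before the reserved hubs are exposed.

Fix a function on this list with at least $\tau m$ nonzero values. A reserved hub rules it out if its first two slots become edges into the support and disagree on the hub's label. This has probability at least $\theta^2\tau^2/2$, independently across hubs. For large enough $Z$, a union bound shows that $|\operatorname{supp}\chi|<\tau m$ with probability $1-e^{-\Omega(m)}$.

So fewer than $\tau m$ buckets of large components end in balanced components. Every hub of a large component that does so is adjacent to one of these buckets, so there are at most $\delta M/4$ such hubs. Adding the losses proves the lemma. $\square$

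**Lemma 5.** There are $\varepsilon,\pi,\gamma_1\in(0,1)$ such that, for large $n$, any fixed set $J$ of at least $(1-\varepsilon)n$ features freezes at least $\pi m$ buckets in every table with probability at least $1-e^{-\gamma_1n}$.

*Proof of Lemma 5.* Choose $\varepsilon$ so that (i) or (ii) still holds with $c/(1-\varepsilon)$ in place of $c$. By monotonicity, assume $|J|=\lceil(1-\varepsilon)n\rceil$.

In case (i), take $b=b_1$, $\theta=1$, $\alpha=(1-\varepsilon)/c$ and $1/(b-1)<\mu<\alpha b$. The right side of (8) has slope $\mu(b-1)>1$ at zero. Lemma 4 therefore applies with a small $\rho>0$ and $\delta=\rho/2$.

In case (ii), we show by downward induction that, with probability $1-e^{-\Omega(n)}$, at least a $0.51$ fraction of the pairs at depth $s$ are pinned. This is clear for $s=H$.

The pinned set at depth $s$ depends only on the hash values strictly below the pairs at that depth. These collections of values are i.i.d., and the construction commutes with permuting them. Given its size, the pinned set is thus uniformly distributed. We can therefore couple it with a set that includes each pair independently with probability $1/2$, so that the pinned set contains the latter except with probability $e^{-\Omega(n)}$. Both sets are independent of the hashes at depth $s$.

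Consequently, $\mathcal G_s$ contains the graph of Lemma 4 with $b=b_s$, $\theta=1/2$ and $\alpha=(1-\varepsilon)b_1\cdots b_{s-1}/c>16/b^2$. Take $\mu=8/b$ and $\rho=3/(2b)$. We have $(1-3/(4b))^{b-1}\le5/8$, with equality for $b=2$ and the bound $e^{-1/2}$ for $b\ge3$. The right side of (8) is therefore at least $1-e^{-3/b}$. This is at least $\rho$, since $1-e^{-x}\ge x/2$ on $[0,3/2]$.

Finally, $1-(1-\theta\rho)^b\ge1-e^{-3/4}>0.52$. Lemma 4 with $\delta=\min(0.01,\rho/2)$ completes the induction and freezes at least $\rho m/2$ buckets of table $s$. $\square$

*The training set.* Fix a leaf $y$, and let $Q$ and $R$ be constants chosen below. A *cluster* has a set $I$ of $Q$ common features and, for each leaf $r\ne y$, $R$ rare features. Its examples are

$$(\mathbf e_j,\ y)\quad\text{for }j\in I,\qquad\Big(K\sum_{j\in I}\mathbf e_j+\mathbf e_l,\ r\Big)\quad\text{for each rare feature }l\text{ of }r.\tag{9}$$

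Take $N=\lfloor n/(Q+(k-1)R)\rfloor$ clusters on disjoint features, and pad with new unit vectors to reach $n$ examples. The data matrix is unit triangular, so the inputs are independent.

For a set $A$ of clusters, let $J(A)$ be the set of their common features. A cluster is *locked by $A$* if, for each $r\ne y$, one of its rare features of $r$ is dead for $J(A)$.

We claim that **no $\mathbf w$ fits all examples of a nonempty set $A$ that locks each of its own clusters**. Suppose one does. Then all gaps $f_{\mathbf w}(\mathbf e_j,y)-f_{\mathbf w}(\mathbf e_j,r)$ with $j\in J(A)$ and $r\ne y$ are positive. Let $\Gamma$ be the largest, attained at $(j,r)$. The hypothesis of Lemma 3 holds with this $\Gamma$. In the cluster of $j$, choose an example $(\mathbf x,r)$ whose rare feature is dead. Then

$$f_{\mathbf w}(\mathbf x,y)-f_{\mathbf w}(\mathbf x,r)\ge K\Gamma-(K-1)\Gamma>0.$$

This example is not fitted, a contradiction.

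*Counting errors.* Put $\eta=\varepsilon/2$. Choose $R$ so that $q=k(1-\pi^\nu)^R$ satisfies $q^{\eta/4}\le1/8$. Then choose $Q$ so large that, for large $n$, both $2^N\le e^{\gamma_1n/2}$ and $(1-\eta)NQ\ge(1-\varepsilon)n$ hold.

Fix $A$ with $|A|\ge(1-\eta)N$. Condition on hash values of the common features for which the conclusion of Lemma 5 holds for $J(A)$. Rare features are then dead independently, each with probability at least $\pi^\nu$. So clusters fail to be locked by $A$ independently, each with probability at most $q$. More than $\eta N/4$ of them fail with probability at most $2^Nq^{\eta N/4}\le4^{-N}$.

Take a union bound over $A$. With probability at least $1-e^{-\gamma_1n/2}-2^{-N}$, every set of at least $(1-\eta)N$ clusters locks all but at most $\eta N/4$ of the $N$ clusters.

On this event, suppose some $\mathbf w$ makes at most $\eta N/2$ errors. Start with the clusters on which it makes none. Repeatedly remove a cluster that is not locked by the current set. By monotonicity, removed clusters stay unlocked. After $\lfloor\eta N/4\rfloor+1$ removals, the current set would still contain at least $(1-\eta)N$ clusters, contradicting the event. The process therefore stops at a nonempty set that locks all its own clusters, contradicting the claim.

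Hence $\mathrm{err}(\mathcal S)>\eta N/2$ on this event. Since $N=\Omega(n)$, the theorem follows. $\square$

**Proof of Theorem 1.** Theorem 3 gives $c(\mathcal T)\le L\le b(b-1)$. Together with Theorem 4(i), this proves (a).

For (b), we have $L_{t,s}\le\frac32b_t\cdots b_{s-1}b_s^2$ because $b_s\ge2$, so $L\le3\kappa/2$. For the lower bound, apply Theorem 4(ii) below a node at depth $t-1$, where $t$ attains the maximum in (2).

For (c), a node with $b$ children is the root of a subtree of type $(b,2,\dots,2)$ reaching the leaves. Theorem 4(ii) gives $c(\mathcal T)\ge\min(b^2,4b)/16\ge b/8$. $\square$

## 4. Examples

Table 1 evaluates Theorems 1 and 3 for 1024 classes.

| Taxonomy | Tables | Threshold $c(\mathcal T)$ | Total buckets per example |
|---|---|---|---|
| Flat | 1 | 1,047,552 | 1,047,552 |
| Type $(2,512)$ | 2 | 261,632 | 523,264 |
| Type $(512,2)$ | 2 | 128 to 3,072 | 256 to 6,144 |
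| Flat, each leaf given one child | 2 | at most 2,048 | at most 4,096 |
| Type $(32,32)$ | 2 | 992 | 1,984 |
| Complete binary | 10 | 2 | 20 |

Table 1. Worst-case memory per example as $n\to\infty$.

Flat hashing can be worse than no hashing. The training set (9) has $d=n$, so $kn$ unhashed weights fit it, while the flat hashing threshold is $k-1$ times larger.

The order of the levels also matters. Wide branching near the root can be repaired by deeper tables, whereas wide branching at the leaves cannot. Even replicating the leaves, which [18] uses only to equalize depths, lowers the flat threshold from $k(k-1)$ to at most $2k$.

## 5. Conclusions and Discussions

Training compensates for almost all collisions in hierarchical feature hashing once each table has more than $b(b-1)$ buckets per example, where $b$ is the largest number of children. This holds even when $d$ is so large that every feature collides in every table. The constant is optimal whenever the widest branching occurs at the leaves.

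Our results concern worst-case training error under fully random hash functions. They do not bound test error, and particular data sets may need much smaller tables. For trees whose bottleneck lies above the leaf level, the exact constant remains open.

## References

[1] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[2] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, and D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.

[3] B. Bollobás and O. Riordan. An old approach to the giant component problem. *J. Combin. Theory B*, 113, 2015.

[4] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192:821–891, 2020.

[5] H. Y. Cheung, T. C. Kwok, and L. C. Lau. Fast matrix rank algorithms and applications. *J. ACM*, 60(5), 2013.

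[6] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14, 1965.

[7] Z. Czech, G. Havas, and B. Majewski. An optimal algorithm for generating minimal perfect hash functions. *Inform. Process. Lett.*, 43, 1992.

[8] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

[9] C. Freksen, L. Kamma, and K. G. Larsen. Fully understanding the hashing trick. In *NeurIPS*, 2018.

[10] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

[11] H. Huang, M. Rudelson, and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.

[12] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *STOC*, 2013.

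[13] J. Schmidt-Pruzan and E. Shamir. Component structure in the evolution of random hypergraphs. *Combinatorica*, 5, 1985.

[14] Q. Shi et al. Hash kernels. In *AISTATS*, 2009.

[15] Q. Shi, C. Shen, R. Hill, and A. van den Hengel. Is margin preserved after random projection? In *ICML*, 2012.

[16] J. Spencer. Asymptotic lower bounds for Ramsey functions. *Discrete Math.*, 20, 1977.

[17] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg. Feature hashing for large scale multitask learning. In *ICML*, 2009.

[18] B. Zhao and E. P. Xing. Hierarchical feature hashing for fast dimensionality reduction. In *CVPR*, 2014.
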